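# Roughness of the Total Mass of Reflecting Coupled Brownian Motions, with Applications to Heavy-Tailed SRPT Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** For processing times whose tail is regularly varying with index $-(p+1)$, $p>1$, Banerjee, Budhiraja and Puha (2022) identified the heavy traffic limit $Z$ of the shortest remaining processing time (SRPT) queue length. It is the total mass of a system of reflecting coupled Brownian motions (RCBM), whose stationary state was analyzed by Jin, Pena and Puha (2025). We ask whether $Z$ is a semimartingale, as the workload is, and show that the total mass of an RCBM never is. For the SRPT drift function and on compact intervals of positive times, we show that $Z$ is, up to a smoother term, a non-Gaussian self-similar process with stationary increments and Hurst index $H=(p-1)/(2p)<1/2$. We find its power variations and prove that its graph has dimension $2-H$. We also obtain its exact modulus of continuity, with different explicit constants for rises and falls. Finally, for Poisson arrivals and a continuous processing time distribution with such a tail, we prove that the same self-similar process describes the stationary SRPT queue with load $\rho\uparrow1$ on every time scale much longer than $1$ and much shorter than $(1-\rho)^{-2}$.

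**Keywords:** Coupled Brownian Motions, Shortest Remaining Processing Time Queue, Semimartingale, Self-Similar Process, Modulus of Continuity.

## 1 Introduction

Let $B$ be a standard Brownian motion, let $\sigma>0$, and let $\mu:(0,\infty)\to(0,\infty)$ be continuous and strictly decreasing with $\mu(0+)=\infty$. Given an initial profile $w$, let $W_\cdot(a)$ be the process $w(a)+\sigma B_t-\mu(a)t$ reflected at zero, with the same $B$ for every $a>0$. Following Jin, Pena and Puha [9], we call this family *reflecting coupled Brownian motions* (RCBM). We study the total mass

$$Z_t:=\int_0^\infty \frac{W_t(a)}{a^2}\,da,\qquad t\ge0. \tag{1.1}$$

To make it finite, we assume throughout that

$$\int_0^1\frac{da}{a^2\mu(a)}<\infty. \tag{1.2}$$

The motivation comes from the shortest remaining processing time (SRPT) discipline, which minimizes the number of jobs in a single server queue [13]. Suppose that the processing time tail is regularly varying with index $-(p+1)$, where $p>1$. Banerjee, Budhiraja and Puha [2] proved that the scaled queue length then converges in heavy traffic to $Z$. For loads at most one, the drift function has the form

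$$\mu(a)=\kappa+\lambda a^{-p},\qquad \kappa\ge0,\quad\lambda>0,\quad p>1. \tag{1.3}$$

For $\kappa>0$, the stationary law of the profile $W_t(\cdot)$ and the stationary mean and variance of $Z_t$ were found in [9]. These results describe the system at one instant.

Here we ask how $Z$ moves in time. For bounded or light-tailed processing times, the limiting SRPT queue length is a reflecting Brownian motion [7, 8, 12]. Formula (1.1) is a mixture of reflecting Brownian motions, so it is natural to ask whether $Z$ is at least a semimartingale. To our knowledge this has not been examined.

The answer is no, for every drift function satisfying (1.2) (Theorem 3.1). Under (1.3), an informal count suggests the right regularity. Over a time $\delta$, the coordinates with $a\gg\delta^{1/(2p)}$ typically move together by an amount of order $\sqrt\delta$. Their combined weight in (1.1) is of order $\delta^{-1/(2p)}$. So $Z$ should move by $\delta^H$, where

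$$H:=\frac{p-1}{2p}\in\Big(0,\frac12\Big).$$

Under (1.3), we prove that at positive times $Z$ is a multiple of an explicit $H$-self-similar process $Y$, up to a smoother term (Theorem 3.2). The process $Y$ has the covariance of fractional Brownian motion, but it is not Gaussian. Its modulus of continuity carries the factor $(\log(1/\delta))^{1-H}$, and its sharpest falls are smaller than its sharpest rises by an explicit ratio (Theorem 3.3). We also find the power variations of $Z$ and the dimension of its graph (Theorems 3.5 and 3.6). In particular, an arbitrarily short piece of the path determines $p$.

The roughness is present in the queue itself. For Poisson arrivals and continuous processing time distributions, Theorem 4.2 shows that the increments of the stationary SRPT queue length converge to a multiple of $Y$ on all intermediate time scales. Over such a window of length $n$, the queue length fluctuates by $n^{H+o(1)}$.

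Irregular heavy traffic limits are known to arise from input with infinite variance [10] and from reflection at a corner of the state space [1]. Here the variance is finite, and the roughness is created by the scheduling rule. The closest analogue of $Y$ that we know is the representation of fractional processes by Carmona and Coutin [4], who superpose Ornstein–Uhlenbeck processes driven by one Brownian motion. That construction is linear and Gaussian, whereas ours uses reflection in place of mean reversion.

Section 2 defines the processes, and Section 3 states the results for RCBM. Section 4 treats SRPT queues. Section 5 contains the proofs.

### 1.1 Notation

We write $x^+=\max(x,0)$, and $\operatorname{osc}_{[s,t]}f=\sup_{[s,t]}f-\inf_{[s,t]}f$. The $L^q$ norm of a random variable is $\|\cdot\|_q$, and $\Rightarrow$ denotes convergence in distribution. The space $\mathbf C(\mathbb R_+)$ has the topology of locally uniform convergence, and spaces $\mathbf D$ of right continuous paths with left limits have the Skorokhod $J_1$ topology. The letter $C$ denotes a deterministic constant and $K$ an almost surely finite random constant. Both may change from line to line. Under (1.3) we set

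$$\alpha:=1/p,\qquad m(d\nu):=\alpha\nu^{\alpha-1}d\nu\ \text{ on }(0,\infty),\qquad c_*:=\sigma(\sigma/\lambda)^{\alpha}.$$

Thus $H=(1-\alpha)/2$.

## 2 Reflecting Coupled Brownian Motions

We take $B$ to be two-sided, with $B_0=0$. The initial profile $w$ is independent of $B$. It is almost surely continuous, nondecreasing and bounded, with $w(0)=0$ and $\int_0^1w(a)a^{-2}da<\infty$. This covers all initial conditions of [9]. Let $\mathcal F_t=\sigma(w,B_u:u\le t)$ and $X_t(a)=\sigma B_t-\mu(a)t$. The RCBM are determined by $W_0=w$ and

$$W_t(a)=\max\Big\{W_s(a)+X_t(a)-X_s(a),\ \sup_{s\le u\le t}\big(X_t(a)-X_u(a)\big)\Big\},\qquad 0\le s\le t. \tag{2.1}$$

Each $W_t(\cdot)$ is nondecreasing and bounded.

Let $W^0$ be the RCBM started from zero. Then $W_t^0(a)\le W_t(a)\le w(a)+W_t^0(a)$, and $W_t^0(a)$ has the law of $\sup_{u\le t}X_u(a)$, the supremum being over $u\ge0$. This law increases, as $t\to\infty$, to the exponential law with rate $2\mu(a)/\sigma^2$. Hence (1.2) gives $Z_t<\infty$ almost surely. With $\Phi$ the standard normal distribution function, the classical formula [9, (3.2)] reads

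$$\mathbb P(W^0_t(a)\le y)=\Phi\Big(\frac{y+\mu(a)t}{\sigma\sqrt t}\Big)-e^{-2\mu(a)y/\sigma^2}\Phi\Big(\frac{-y+\mu(a)t}{\sigma\sqrt t}\Big).$$

It implies

$$\mathbb P(W_t(a)\le y)\le 2y\Big(\frac1{\sigma\sqrt{2\pi t}}+\frac{\mu(a)}{\sigma^2}\Big),\qquad t>0,\ y\ge0. \tag{2.2}$$

We also need reflection from the infinite past. For $\nu>0$ and a continuous $f$ with $f(u)=o(|u|)$ as $u\to-\infty$, put

$$R_t^\nu[f]:=\sup_{u\le t}\big(f(t)-f(u)-\nu(t-u)\big),\qquad R^\nu_t:=R_t^\nu[B].$$

The function $R^\nu_\cdot[f]$ obeys the recursion (2.1) with $f(t)-\nu t$ in place of $X_t(a)$. Therefore, for $s\le t$,

$$f(t)-f(s)-\nu(t-s)\le R^\nu_t[f]-R^\nu_s[f]\le\sup_{s\le u\le t}\big(f(t)-f(u)-\nu(t-u)\big), \tag{2.3}$$

and in particular

$$|R^\nu_t[f]-R^\nu_s[f]|\le\operatorname{osc}_{[s,t]}f+\nu(t-s). \tag{2.4}$$

The process $R^\nu$ is stationary, and $R^\nu_t$ is exponential with rate $2\nu$. For $p>1$, define

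$$Y_t:=\int_0^\infty(R_t^\nu-R_0^\nu)\,m(d\nu),\qquad t\ge0. \tag{2.5}$$

## 3 Main Results

Fix an initial profile $w$ and an interval $I=[T_1,T_2]$ with $0<T_1<T_2<\infty$. For $n\in\mathbb N$, let $t_i=T_1+i(T_2-T_1)/n$ and

$$V_n^{(q)}:=\sum_{i=1}^n|Z_{t_i}-Z_{t_{i-1}}|^q.$$

### 3.1 Failure of the Semimartingale Property

**Theorem 3.1.** *For every drift function satisfying (1.2), $V_n^{(2)}\to\infty$ almost surely. Consequently, no modification of $Z$ is a semimartingale on $I$, in any filtration.*

### 3.2 The Local Self-Similar Process

**Theorem 3.2.** *Assume (1.3).*

(i) *The process $Y$ is well defined, continuous and centered, and it has finite moments of all orders. It is $H$-self-similar and has stationary increments. Hence*
$$\mathbb E[Y_sY_t]=\tfrac12\mathbb E[Y_1^2]\big(s^{2H}+t^{2H}-|t-s|^{2H}\big).$$

(ii) *Almost surely, $Z-c_*Y$ is Hölder continuous on $I$ of every order $\beta<1/2$.*

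(iii) *For each $t>0$, $\varepsilon^{-H}(Z_{t+\varepsilon\,\cdot}-Z_t)\Rightarrow c_*Y$ in $\mathbf C(\mathbb R_+)$ as $\varepsilon\downarrow0$.*

### 3.3 Sample Path Properties

Let $\theta$ be the unique root in $(1,\infty)$ of

$$(p-1)\theta^{1+1/p}-(p+1)\theta+2=0, \tag{3.1}$$

and set

$$k:=\frac{\theta-1}{(p-1)\theta^2},\qquad \gamma_p:=(2k)^{1/p}\Big(\frac{p+1+4k}{p-1}\Big)^{H},\qquad \psi(\delta):=\delta^H\Big(2\log\frac1\delta\Big)^{1-H}.$$

**Theorem 3.3.** *Assume (1.3). Then $0<\gamma_p<1$ and, almost surely,*

$$\lim_{\delta\downarrow0}\ \sup_{T_1\le t\le T_2-\delta}\frac{Z_{t+\delta}-Z_t}{\psi(\delta)}=\frac{p\,c_*}{p+1},\qquad
\lim_{\delta\downarrow0}\ \sup_{T_1\le t\le T_2-\delta}\frac{Z_t-Z_{t+\delta}}{\psi(\delta)}=\gamma_p\,\frac{p\,c_*}{p+1}.$$

*The same limits hold with $c_*Y$ in place of $Z$.*

For example, $p=2$ gives $H=1/4$, $\theta=4+2\sqrt3$ and $\gamma_2\approx0.657$.

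**Corollary 3.4.** *Assume (1.3). Almost surely, $Z$ is Hölder continuous on $I$ of every order less than $H$, and not of order $H$. The laws of $(Z_t)_{t\in I}$ and $(Z_{T_1+T_2-t})_{t\in I}$ are mutually singular. The process $Y$ is not Gaussian, and $\mathbb P(Y_1\neq0)>0$.*

*Proof.* The first claim is immediate from Theorem 3.3. Time reversal exchanges the two limits there, which gives the second. A change of sign also exchanges them, so $Y$ and $-Y$ have different laws. This is impossible for a centered Gaussian process. Finally, if $Y_1=0$ almost surely, then $Y\equiv0$ by self-similarity and continuity, contradicting Theorem 3.3. ∎

The singularity holds in particular for the stationary RCBM with $\kappa>0$, although each coordinate $W_\cdot(a)$ is then reversible.

**Theorem 3.5.** *Assume (1.3), and let $q\ge1$. Almost surely,*

$$\lim_{n\to\infty}n^{qH-1}V_n^{(q)}=c_*^q\,(T_2-T_1)^{qH}\,\mathbb E|Y_1|^q\in(0,\infty).$$

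*In particular, $V_n^{(q)}$ has a finite nonzero limit exactly when $q=2p/(p-1)$, and $\log_2\big(V_{2n}^{(2)}/V_n^{(2)}\big)\to1/p$.*

**Theorem 3.6.** *Assume (1.3). Almost surely, the graph $\{(t,Z_t):t\in I\}$ has Hausdorff dimension $2-H=\frac32+\frac1{2p}$.*

## 4 Application to SRPT Queues

### 4.1 The Model and Its Scaling Limit

An SRPT server works at unit rate on the job with the least remaining processing time, with preemption. Consider a sequence of such queues indexed by $r\to\infty$. The $r$th has renewal arrivals of rate $\lambda^r$. Processing times are independent copies of a positive random variable $v$ with continuous distribution function $F$, and

$$\lim_{x\to\infty}\frac{1-F(ax)}{1-F(x)}=a^{-p-1}\quad\text{for all }a>0,\qquad\text{where }p>1. \tag{4.1}$$

Put $\rho^r=\lambda^r\mathbb E v$, $\lambda=1/\mathbb Ev$ and $S(x)=1/\mathbb E[v1_{\{v>x\}}]$. Let $c^r=\inf\{x:S(x)>r\}$. The function $S$ is regularly varying with index $p$, and $S(c^r)=r$ for large $r$. Hence $r/c^r$ is a regularly varying function of $r^2$ with index $H$.

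Let $Q^r(t)$ be the queue length. Let $\widetilde{\mathcal Q}^r_t$ be the measure that places mass $c^r/r$ at $x/c^r$ for each job with remaining processing time $x$ at time $r^2t$.

We use the following result [2, Theorems 2 and 3]. Suppose that $r(1-\rho^r)\to\kappa\ge0$, and that the arrival processes and initial states satisfy the conditions of [2, Section 2]. Then $\widetilde{\mathcal Q}^r\Rightarrow\mathcal Z$ in the Skorokhod space of paths of finite measures, where

$$\mathcal Z_t([0,a])=\int_0^a\frac{W_t(x)}{x^2}dx+\frac{W_t(a)}a,\qquad\mathcal Z_t(\mathbb R_+)=Z_t, \tag{4.2}$$

and $W$ is an RCBM with drift function (1.3). The conditions hold for Poisson arrivals and empty initial states. In that case $w=0$ and $\sigma^2=\lambda\mathbb E[v^2]$.

### 4.2 Roughness of the Queue Length

Section 3 applies directly to this limit.

**Corollary 4.1.** *In the setting of Section 4.1, the limit of $(c^r/r)Q^r(r^2\,\cdot)$ is not a semimartingale, and it has the properties stated in Theorems 3.2, 3.3, 3.5 and 3.6.*

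The next theorem obtains $Y$ from the queue in a single limit.

**Theorem 4.2.** *Suppose that $F$ is continuous and satisfies (4.1), that arrivals are Poisson, that $\rho^r<1$, and that $r(1-\rho^r)\to0$. If each queue is stationary, then*

$$\frac{c^r}{r}\big(Q^r(r^2\,\cdot)-Q^r(0)\big)\Rightarrow c_*Y\quad\text{in }\mathbf D([0,\infty),\mathbb R),$$

*where $c_*$ is computed from $\lambda=1/\mathbb Ev$ and $\sigma^2=\lambda\mathbb E[v^2]$.*

The hypothesis says that the time scale $r^2$ tends to infinity and is $o((1-\rho^r)^{-2})$. No further relation between $r$ and $\rho^r$ is needed.

## 5 Proofs

### 5.1 Proof of Theorem 3.1

Fix $0<s<t$ and put $\delta=t-s$. Write

$$B_u-B_s=\xi_u+(u-s)N/\sqrt\delta,\qquad u\in[s,t],$$

where $N=(B_t-B_s)/\sqrt\delta$ and $\xi$ is a Brownian bridge. Let $\xi^*=\max|\xi|$. The variable $N$ is standard normal and independent of $\mathcal G:=\mathcal F_s\vee\sigma(\xi)$.

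Let $W_u(a;y)$, $u\in[s,t]$, be obtained from (2.1) after replacing $N$ by a real number $y$. It is nondecreasing in both $a$ and $y$. Set

$$g(y):=\int_0^\infty W_t(a;y)\,a^{-2}da-Z_s.$$

The function $g$ is $\mathcal G$-measurable and nondecreasing, and $g(N)=Z_t-Z_s$. Since $N$ has unbounded support, $g$ is almost surely finite everywhere.

**Lemma 5.1.** *If $W_u(a;y)>0$ for all $u\in[s,t]$, then*

$$g(y'')-g(y')\ge\sigma\sqrt\delta\,(y''-y')/a\qquad\text{whenever }y\le y'\le y''.$$

*The hypothesis holds if $W_s(a)>\sigma\xi^*+\sigma\sqrt\delta\,|y|+\mu(a)\delta$.*

*Proof.* For $x\ge a$, neither $W_\cdot(x;y')$ nor $W_\cdot(x;y'')$ touches zero on $[s,t]$. Their values at $t$ therefore differ by exactly $\sigma\sqrt\delta(y''-y')$. For $x<a$ the difference is nonnegative. Integrating against $x^{-2}dx$ gives the inequality. The last condition keeps the unreflected path positive on $[s,t]$. ∎

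*Proof of Theorem 3.1.* Fix $a>0$. Apply the construction to each interval $[t_{i-1},t_i]$, marking its objects with the index $i$. Let

$$A_i=\{W_{t_{i-1}}(a)>\sigma\xi_i^*+\mu(a)\delta\}\in\mathcal G_i,\qquad J_i=1\big\{|Z_{t_i}-Z_{t_{i-1}}|\ge\sigma\sqrt\delta/(2a)\big\}.$$

On $A_i$, Lemma 5.1 gives $g_i(1)-g_i(0)\ge\sigma\sqrt\delta/a$. So either $g_i(1)\ge\sigma\sqrt\delta/(2a)$ or $g_i(0)\le-\sigma\sqrt\delta/(2a)$. By monotonicity,

$$\mathbb E[J_i\mid\mathcal G_i]\ge\Phi(-1)1_{A_i}.$$

Since $\mathcal G_i\subset\mathcal F_{t_i}\subset\mathcal G_{i+1}$, the variables $J_i-\mathbb E[J_i\mid\mathcal G_i]$ are bounded martingale differences. By Azuma's inequality and the Borel–Cantelli lemma, their average tends to zero almost surely.

By (2.2) and Fubini's theorem, the continuous path $W_\cdot(a)$ is positive at almost every time. Also $\max_i\xi_i^*\to0$. Hence $n^{-1}\sum_i1_{A_i}\to1$ almost surely, and

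$$\liminf_{n\to\infty}V_n^{(2)}\ge\Phi(-1)\,\sigma^2(T_2-T_1)/(4a^2).$$

Let $a\downarrow0$ along a sequence. For a semimartingale, $V_n^{(2)}$ would converge in probability to a finite limit, so the second assertion follows. ∎

### 5.2 Proof of Theorem 3.2

From here on we assume (1.3).

**Lemma 5.2.** *Fix $T<\infty$ and $\beta\in(0,1/2)$. Almost surely there is $K<\infty$ such that, for all $s,t\in[0,T]$:*

(a) *$R_t^\nu\le K\nu^{-1}\log\nu$ for $\nu\ge2$;*

(b) *$B_t-B_{t-x}<\nu x$ for $\nu\ge2$ and $x>K\nu^{-2}\log\nu$;*

(c) *$|R_t^\nu-R_s^\nu|\le K|t-s|^\beta$ for all $\nu>0$.*

*Proof.* Put $\Lambda(x)=1+|\log x|$. Lévy's modulus of continuity and the law of the iterated logarithm give $K_0<\infty$ such that $|B_t-B_{t-x}|\le K_0\sqrt{x\Lambda(x)}$ for all $t\in[0,T]$ and $x>0$.

Suppose that $\nu\ge2$ and $B_t-B_{t-x}\ge\nu x$. Only such $x$ matter in the supremum defining $R_t^\nu$. We have $x\le K_0^2\nu^{-2}\Lambda(x)$, so $x$ is bounded in terms of $K_0$ alone.

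If $x\ge\nu^{-2}$, it follows that $\Lambda(x)\le K\log\nu$. Then $x\le K\nu^{-2}\log\nu$ and $B_t-B_{t-x}\le K\nu^{-1}\log\nu$. If $x<\nu^{-2}$, the same two bounds hold because $x\Lambda(x)$ increases on $(0,1)$. This proves (a) and (b).

For (c) we may assume that $\delta=|t-s|\le1/4$. Use (2.4) when $\nu\le\delta^{-1/2}$. Otherwise use (a) and $\nu^{-1}\log\nu\le C\nu^{-2\beta}\le C\delta^\beta$. ∎

*Proof of (i).* Apply Lemma 5.2(c) for $\nu\le2$ and Lemma 5.2(a) for $\nu>2$. Since $0<\alpha<1$, dominated convergence shows that (2.5) converges absolutely and is continuous in $t$.

The family $(R^\nu)_{\nu>0}$ is jointly stationary, so $Y$ has stationary increments. For $\varepsilon>0$, let $B^\varepsilon_t=\varepsilon^{-1/2}B_{\varepsilon t}$. Then $R^\nu_{\varepsilon t}=\sqrt\varepsilon\,R_t^{\nu\sqrt\varepsilon}[B^\varepsilon]$, and a change of variables in (2.5) gives self-similarity with index $(1-\alpha)/2$.

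Next set

$$A_{s,t}:=\int_0^\infty|R_t^\nu-R_s^\nu|\,m(d\nu).$$

By (2.4) and the exponential law of $R_t^\nu$, we have $\|R_1^\nu-R_0^\nu\|_q\le C_q\min(1,1/\nu)$. Minkowski's inequality, stationarity and scaling give

$$\|A_{s,t}\|_q\le C_q|t-s|^H,\qquad q\ge1. \tag{5.1}$$

So $Y$ has all moments, and it is centered by Fubini's theorem. The covariance follows from $\mathbb E(Y_t-Y_s)^2=|t-s|^{2H}\mathbb E Y_1^2$. ∎

*Proof of (ii).* Let $\overline W_t(a)=\sigma R_t^{\mu(a)/\sigma}$, which also satisfies (2.1). Since $X_{T_1}(a)\to-\infty$ as $a\downarrow0$, there is a random $a_0>0$ such that

$$\max\{w(a),\overline W_0(a)\}+X_{T_1}(a)<0\qquad\text{for all }a\le a_0.$$

By (2.1), $W_t(a)=\overline W_t(a)$ for $a\le a_0$ and $t\ge T_1$. Together with Lemma 5.2(a), this shows that $Z$ is finite throughout $I$.

For $a>a_0$, the increments of both $W(a)$ and $\overline W(a)$ over $[s,t]$ are at most $\sigma\operatorname{osc}_{[s,t]}B+\mu(a_0)(t-s)$ in absolute value. Hence, for $s,t\in I$, the increment $Z_t-Z_s$ differs by at most $K|t-s|^\beta$ from

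$$\int_0^\infty\frac{\overline W_t(a)-\overline W_s(a)}{a^2}\,da=c_*\int_{\kappa/\sigma}^\infty(R_t^\nu-R_s^\nu)\,\alpha(\nu-\kappa/\sigma)^{\alpha-1}d\nu.$$

Here we substituted $\nu=\mu(a)/\sigma$. Because $0<\alpha<1$,

$$\int_0^\infty\big|(\nu-\kappa/\sigma)^{\alpha-1}1_{\{\nu>\kappa/\sigma\}}-\nu^{\alpha-1}\big|\,d\nu<\infty.$$

By Lemma 5.2(c), replacing the weight above by $m(d\nu)$ changes the integral by at most $K|t-s|^\beta$. The result of this replacement is $c_*(Y_t-Y_s)$. ∎

*Proof of (iii).* Apply (ii) with $\beta\in(H,1/2)$ on the interval $[t,t+1]$. Then $\varepsilon^{-H}(Z_{t+\varepsilon\cdot}-Z_t)$ differs from $c_*\varepsilon^{-H}(Y_{t+\varepsilon\cdot}-Y_t)$ by a term that tends to zero locally uniformly. By (i), the latter process has the law of $c_*Y$. ∎

### 5.3 Proof of Theorem 3.3

We reduce the theorem to a variational problem. Put

$$D_u(f):=R_1^u[f]-R_0^u[f],\qquad\Gamma(f):=\int_0^\infty D_u(f)\,m(du).$$

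For $L\in\mathbb N$, let $\mathcal K_L$ be the set of absolutely continuous $f$ on $[-L,1]$ with $f(0)=0$ and $\int_{-L}^1f'(s)^2ds\le1$. Functions on $[-L,1]$ are extended to be constant to the left of $-L$.

#### 5.3.1 The Variational Problem

**Lemma 5.3.** *We have $0<\gamma_p<1$ and, for all sufficiently large $L$,*

$$\max_{\mathcal K_L}\Gamma=\frac p{p+1},\qquad\max_{\mathcal K_L}(-\Gamma)=\gamma_p\,\frac p{p+1}.$$

*Proof.* **Rises.** By (2.3), $D_u(f)\le\int_0^1(f'(s)-u)^+ds$. Integrating in $u$ and using $1+\alpha<2$ gives

$$\Gamma(f)\le\frac1{1+\alpha}\int_0^1|f'(s)|^{1+\alpha}ds\le\frac1{1+\alpha}=\frac p{p+1}.$$

Equality holds for $f(s)=s^+$.

**An auxiliary inequality.** Let $J(x)=\int_1^\infty(x-u)^+m(du)$. It vanishes for $x\le1$. For $x\ge1$ it equals $(x^{1+\alpha}-1)/(1+\alpha)-(x-1)$, and

$$xJ'(x)-2J(x)=-\frac{h(x)}{p+1},\qquad h(x):=(p-1)x^{1+\alpha}-(p+1)x+2.$$

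The function $h$ is strictly convex, with $h(1)=0$ and $h(\infty)=\infty$. Since $2^\alpha\le1+\alpha$, we have $h(2)\le-2/p$. So (3.1) has exactly one root $\theta>1$, this root exceeds $2$, and it maximizes $J(x)/x^2$. By (3.1), the maximum is

$$\frac{J'(\theta)}{2\theta}=\frac{\theta^\alpha-1}{2\theta}=k. \tag{5.2}$$

By scaling, for $z>0$ and $x\in\mathbb R$,

$$\int_z^\infty(x-u)^+m(du)\le kz^{\alpha-1}x^2,\qquad\text{with equality at }x=\theta z. \tag{5.3}$$

**Falls: upper bound.** Set

$$b=\sqrt{\frac{p-1}{p+1+4k}}\in(0,1),\qquad z=2kb,$$

so that $\gamma_p=z^\alpha/b$. Let $f\in\mathcal K_L$ and $y=-f(1)$. Then $\int_{-L}^0f'(s)^2ds\le1-y^2$. We have two bounds, the first from (2.3):

$$-D_u(f)\le u+y,\qquad -D_u(f)\le R_0^u[f]\le\int_{-L}^0(f'(s)-u)^+ds.$$

Use the first for $u\le z$ and the second for $u>z$. By (5.3),

$$-\Gamma(f)\le\frac{z^{1+\alpha}}{p+1}+yz^\alpha+kz^{\alpha-1}(1-y^2). \tag{5.4}$$

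The right side is largest at $y=z/(2k)=b$, where it equals

$$\frac{z^\alpha}b\Big(\frac{2kb^2}{p+1}+\frac{1+b^2}2\Big)=\gamma_p\,\frac p{p+1}.$$

**Falls: an extremal path.** Let $x=\theta z$ and $\tau=(1-b^2)/x^2$. Let $f$ have $f(0)=0$, slope $0$ before $-\tau$, slope $x$ on $[-\tau,0]$ and slope $-b$ on $[0,1]$. Then $f\in\mathcal K_L$ for $L\ge\tau$. Moreover $R_0^u[f]=\tau(x-u)^+$ and $R_1^u[f]=(R_0^u[f]-u-b)^+$, so

$$-D_u(f)=\min\{u+b,\ \tau(x-u)^+\}.$$

The two terms cross at $u=z$, because

$$\tau(x-z)=\frac{(1-b^2)(p-1)k}{z}=(2k+1)b=z+b. \tag{5.5}$$

Thus (5.4) is an equality for this $f$, with $y=b$.

**The inequality $\gamma_p<1$.** By (5.2), $x=b(\theta^\alpha-1)$. Hence

$$\gamma_p=\frac{x^\alpha}{b\theta^\alpha}=\frac{x^\alpha}{x+b}<(x+b)^{\alpha-1}.$$

By (5.5) and $\theta>2$,

$$1-b^2=\tau x^2=\frac{x(x+\theta b)}{\theta-1}\le x(x+2b).$$

So $x+b\ge1$, and $\gamma_p<1$. ∎

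#### 5.3.2 Passage to Brownian Motion

We use the functional form of Lévy's modulus, due to Mueller [11]; see also de Acosta [5]. Fix a nondegenerate compact interval, and consider the functions

$$s\mapsto\frac{B_{t+hs}-B_t}{\sqrt{2h\log(1/h)}},\qquad s\in[0,1],$$

for which $[t,t+h]$ lies in that interval. Almost surely, as $h\downarrow0$, this set converges to $\{f:f(0)=0,\ \int_0^1f'(s)^2ds\le1\}$ in the Hausdorff distance associated with the uniform norm.

Put $\ell=\sqrt{2\log(1/\delta)}$ and

$$f_{t,\delta}(s)=\frac{B_{t+\delta s}-B_t}{\ell\sqrt\delta},\qquad s\le1.$$

Apply the result just quoted with $h=(L+1)\delta$, on both $I$ and $[T_1-1,T_2]$, and recenter at $s=0$. Almost surely, for every $L\in\mathbb N$,

$$\big\{f_{t,\delta}|_{[-L,1]}:T_1\le t\le T_2-\delta\big\}\to\mathcal K_L\qquad\text{as }\delta\downarrow0. \tag{5.6}$$

With $\nu=u\ell/\sqrt\delta$, we have $R_s^u[f_{t,\delta}]=R^\nu_{t+\delta s}/(\ell\sqrt\delta)$. Therefore

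$$Y_{t+\delta}-Y_t=\psi(\delta)\,\Gamma(f_{t,\delta}). \tag{5.7}$$

To apply (5.6), we must truncate $\Gamma$ both in $u$ and in time.

For small $\delta$,

$$\log\nu=\log u+\log\ell+\ell^2/4\le\ell^2\big(1+(\log u)^+\big). \tag{5.8}$$

Use (2.4) and Lévy's modulus for $u\le1$, and Lemma 5.2(a) and (5.8) for $u>1$. For all small $\delta$, uniformly over $f=f_{t,\delta}$ with $T_1\le t\le T_2-\delta$, we obtain

$$|D_u(f)|\le K\quad(u\le1),\qquad|D_u(f)|\le K(1+\log u)/u\quad(u>1).$$

The same bounds hold on every $\mathcal K_L$ with $K=2$. Indeed, there $|f(t)-f(s)|\le\sqrt{|t-s|}$, so $R^u_\cdot[f]\le1/(4u)$.

These bounds are $m$-integrable. So if $\Gamma_n(f)=\int_{1/n}^nD_u(f)\,m(du)$, then $|\Gamma-\Gamma_n|\le\varepsilon_n$ on both families, where $\varepsilon_n\to0$ does not depend on $\delta$ or $L$.

Fix $n$. For small $\delta$ and all $u\in[1/n,n]$ we have $\nu\ge2$, and (5.8) gives $\nu^{-2}\log\nu\le\delta n^2(1+\log n)$. By Lemma 5.2(b),

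$$\Gamma_n(f_{t,\delta})=\Gamma_n\big(f_{t,\delta}|_{[-L,1]}\big)\qquad\text{for all }L\ge Kn^2(1+\log n).$$

The functional $\Gamma_n$ is Lipschitz for the uniform norm on $[-L,1]$. Hence (5.6) gives, for either sign and all large $L$,

$$\limsup_{\delta\downarrow0}\Big|\sup_t\big(\pm\Gamma(f_{t,\delta})\big)-\max_{\mathcal K_L}(\pm\Gamma)\Big|\le2\varepsilon_n.$$

Insert the values from Lemma 5.3 and let $n\to\infty$. By (5.7), Theorem 3.3 holds for $c_*Y$. Theorem 3.2(ii) with $\beta>H$ transfers it to $Z$. ∎

### 5.4 Proof of Theorem 3.5

By Theorem 3.2(ii) with $\beta>H$ and Minkowski's inequality for sums, it suffices to treat $c_*Y$. Put $\eta_i=Y_i-Y_{i-1}$ and $G_n=\sum_{i=1}^n|\eta_i|^q$. For each $n$,

$$n^{qH-1}\sum_{i=1}^n|Y_{t_i}-Y_{t_{i-1}}|^q\quad\text{has the law of}\quad(T_2-T_1)^{qH}G_n/n.$$

Since $\mathbb EG_n=n\mathbb E|Y_1|^q$, Markov's inequality and the Borel–Cantelli lemma reduce the convergence to the estimate

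$$\|G_n-\mathbb EG_n\|_8\le Cn^{9/16}. \tag{5.9}$$

We bound martingale differences by resampling, as in Wu [14]. Let $d_0=\mathbb E[G_n\mid\mathcal F_0]-\mathbb EG_n$, and let $d_j=\mathbb E[G_n\mid\mathcal F_j]-\mathbb E[G_n\mid\mathcal F_{j-1}]$ for $1\le j\le n$.

Fix $j$. Replace the increments of $B$ on $[j-1,j]$ by an independent copy, or those on $(-\infty,0]$ if $j=0$. Mark the resulting quantities with a hat. Then $d_j=\mathbb E[G_n-\widehat G_n\mid\mathcal F_j]$.

After time $j$ the two inputs have the same increments. So for $t\ge j$,

$$R_t^\nu-\widehat R_t^\nu=\max(R_j^\nu,U_t)-\max(\widehat R_j^\nu,U_t),\qquad U_t=\sup_{j\le u\le t}\big(B_j-B_u+\nu(u-j)\big).$$

Since $U$ is nondecreasing, this difference moves monotonically toward zero without changing sign. For $j\ge1$ the two systems also agree up to time $j-1$. Consequently $\Delta:=\sum_{i\le n}|\eta_i-\widehat\eta_i|$ satisfies

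$$\Delta\le2\int|R_j^\nu-\widehat R_j^\nu|\,m(d\nu)\le2(A_{j-1,j}+\widehat A_{j-1,j})\qquad\text{if }j\ge1,$$

$$\Delta\le\int\big|(R_n^\nu-\widehat R_n^\nu)-(R_0^\nu-\widehat R_0^\nu)\big|\,m(d\nu)\le A_{0,n}+\widehat A_{0,n}\qquad\text{if }j=0.$$

Also $|G_n-\widehat G_n|\le qM\Delta$, where $M=\max_{i\le n}\max(|\eta_i|,|\widehat\eta_i|)^{q-1}$. Bounding $M^{16}$ by a sum of $2n$ terms gives $\|M\|_{16}\le Cn^{1/16}$. By (5.1) and Hölder's inequality,

$$\|d_0\|_8\le Cn^{1/16+H},\qquad\|d_j\|_8\le Cn^{1/16}\quad(j\ge1).$$

Burkholder's and Minkowski's inequalities give $\|\sum_jd_j\|_8^2\le C\sum_j\|d_j\|_8^2$. Since $2H<1$, this proves (5.9). The limit is positive by Corollary 3.4. The last two assertions follow from $1/H=2p/(p-1)$ and $1-2H=1/p$. ∎

### 5.5 Proof of Theorem 3.6

The graph of a $\beta$-Hölder function has dimension at most $2-\beta$, so Corollary 3.4 gives the upper bound. For the lower bound we use the energy criterion: a set carrying a nonzero finite measure of finite $\zeta$-energy has dimension at least $\zeta$. Both facts are in [6, Chapters 4 and 11]. We may assume that $T_2-T_1\le1$.

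For $s<t$ in $I$, let $E_{s,t}$ be the event that $W_\cdot(1)>0$ throughout $[s,t]$. With the notation of Section 5.1, we claim that

$$\mathbb P(E_{s,t},\ |Z_t-Z_s|\le\varepsilon)\le C\varepsilon\delta^{-H},\qquad\varepsilon>0. \tag{5.10}$$

For $j\in\mathbb Z$, define the $\mathcal G$-measurable variable

$$a_j=\min\Big(1,\ \inf\{a>0:W_s(a)>\sigma\xi^*+\sigma\sqrt\delta\,|j|+\mu(a)\delta\}\Big).$$

Consider those $y\in[j,j+1]$ for which $W_\cdot(1;y)>0$ on $[s,t]$. By Lemma 5.1, the difference quotients of $g$ on this set are at least $\sigma\sqrt\delta/a_j$. The subset on which $|g|\le\varepsilon$ therefore has diameter at most $2\varepsilon a_j/(\sigma\sqrt\delta)$.

Let $\bar a=\delta^{\alpha/2}$. For $a\in[\bar a,1]$ we have $\mu(a)\le Ca^{-p}\le C\delta^{-1/2}$. The variable $\xi^*$ is independent of $W_s$ and has mean at most $C\sqrt\delta$. So (2.2) gives

$$\mathbb Ea_j\le\bar a+\int_{\bar a}^1\mathbb P(a_j>a)\,da\le\bar a+C(1+|j|)\sqrt\delta\int_{\bar a}^\infty a^{-p}da\le C(1+|j|)\bar a.$$

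Integrate over $N$ and sum over $j$, using the Gaussian decay of its density. Since $\bar a/\sqrt\delta=\delta^{-H}$, this proves (5.10).

For $1<\zeta<2-H$, (5.10) yields

$$\mathbb E\Big[\frac{1_{E_{s,t}}}{(\delta^2+|Z_t-Z_s|^2)^{\zeta/2}}\Big]\le\zeta\int_\delta^\infty\varepsilon^{-\zeta-1}\,C\varepsilon\delta^{-H}d\varepsilon\le C\delta^{1-\zeta-H}.$$

The right side is integrable over $s<t$ in $I$. Hence the double integral of the quantity inside the expectation is almost surely finite. Almost surely, $W_\cdot(1)$ is positive on some subinterval of $I$. Lebesgue measure on that subinterval, lifted to the graph, then has finite $\zeta$-energy. Let $\zeta\uparrow2-H$. ∎

### 5.6 Proof of Theorem 4.2

We couple the stationary queue with one that starts empty. The following comparison is a case of the intertwining argument of [2, Section 5.1 and Proposition 10]. We include its short proof.

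**Lemma 5.4.** *Let $Q_y(t)$ be the number of jobs in an SRPT queue with remaining processing time at most $y$. Let $P_y(t)$ be the length of the truncated SRPT queue, which receives only the arrivals of size at most $y$. If both systems are empty at some time, then $P_y\le Q_y\le P_y+1$ from that time on.*

*Proof.* List the remaining sizes counted by $Q_y$ as $x_1'\ge x_2'\ge\cdots$, and those in the truncated queue as $x_1\ge x_2\ge\cdots$, padding both lists with zeros. We show that the ordering $x_1'\ge x_1\ge x_2'\ge x_2\ge\cdots$ is preserved.

The ordering says that above each nonnegative level, the first list has either as many entries as the second or one more. A common arrival preserves this.

If both lists are nonempty, their smallest positive entries are adjacent at the bottom of the ordering and decrease at the same rate. If the second list is empty, the first has at most one entry. So service preserves the ordering.

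Finally, a larger job can reach size $y$ only while the first list is empty. The second list is then empty too, and the ordering again persists. ∎

*Proof of Theorem 4.2.* Construct the stationary queue on the whole time axis, and drop the index $r$ from $Q$. For $L>0$, let $Q^L$ be the queue with the same arrivals that starts empty at time $-Lr^2$. Set

$$\mathcal Y^r_t=\frac{c^r}r\big(Q(r^2t)-Q(0)\big),\qquad\mathcal Y^{r,L}_t=\frac{c^r}r\big(Q^L(r^2t)-Q^L(0)\big).$$

In this proof, $W$, $Z$ and $\mathcal Z$ have $\kappa=0$ and $w=0$.

By the result quoted in Section 4.1, $\mathcal Y^{r,L}\Rightarrow Z_{L+\cdot}-Z_L$ as $r\to\infty$. Brownian scaling shows that the field $W_{Lt}(a)$ has the law of $\sqrt L\,W_t(aL^{-\alpha/2})$. Thus $Z_{L+\cdot}-Z_L$ has the law of $L^H(Z_{1+\cdot/L}-Z_1)$, which converges to $c_*Y$ as $L\to\infty$ by Theorem 3.2(iii). Since $c^r/r\to0$, the standard approximation theorem [3, Theorem 3.2] reduces the proof to showing that, for each $T>0$,

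$$\lim_{L\to\infty}\limsup_{r\to\infty}\mathbb P\Big(\sup_{t\le T}|\mathcal Y^r_t-\mathcal Y^{r,L}_t|>2c^r/r\Big)=0. \tag{5.11}$$

Fix $a>0$ and put $y=2ac^r$. Use the notation of Lemma 5.4, with a superscript $L$ for the system that starts empty. The lemma also applies to the stationary system, since its truncation is empty whenever it is. Define two events:

- $E_1$: $P_y$ vanishes at some time in $[-Lr^2,0]$;
- $E_2$: $Q_y^L\ge2$ throughout $[0,Tr^2]$.

The truncated system that starts empty never has more work than the stationary truncated system. So on $E_1$ they are empty together at some time, and $P_y=P_y^L$ on $[0,\infty)$. Lemma 5.4 then gives $|Q_y-Q_y^L|\le1$.

On $E_1\cap E_2$, both $Q_y$ and $Q_y^L$ are therefore positive throughout $[0,Tr^2]$. Neither full system serves a job larger than $y$ during this window. Hence $Q-Q_y$ and $Q^L-Q_y^L$ change only through their common arrivals. It follows that

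$$\sup_{t\le T}|\mathcal Y^r_t-\mathcal Y^{r,L}_t|\le2c^r/r\qquad\text{on }E_1\cap E_2. \tag{5.12}$$

We now estimate the two probabilities. The truncated queue has load $\rho_y=\rho^r-\lambda^r/S(y)$, so $r(1-\rho_y)\to\lambda(2a)^{-p}$. By the Pollaczek–Khinchine formula, its mean stationary workload is at most $\lambda^r\mathbb E[v^2]/(2(1-\rho_y))$. Its mean time to empty from workload $x$ is $x/(1-\rho_y)$. Markov's inequality gives

$$\limsup_{r\to\infty}\mathbb P(E_1^c)\le\frac{\sigma^2(2a)^{2p}}{2\lambda^2L}. \tag{5.13}$$

For $E_2$, choose a continuous $\varphi$ with $1_{[0,a]}\le\varphi\le1_{[0,2a]}$. The integral of $\varphi$ against the scaled state of $Q^L$ is at most $(c^r/r)Q^L_y(r^2t)$. As a process in $t$, it converges in distribution to $\int\varphi\,d\mathcal Z_{L+t}$. The limit is continuous, because the jumps before the limit are at most $c^r/r$. By (4.2), the limit is at least $W_{L+t}(a)/a$. Therefore

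$$\liminf_{r\to\infty}\mathbb P(E_2)\ge\mathbb P\Big(\min_{t\le T}W_{L+t}(a)>0\Big)\ge\mathbb P\Big(W_L(a)>\sigma\max_{t\le T}|B_{L+t}-B_L|+\mu(a)T\Big).$$

As $L\to\infty$, the last probability converges to

$$\pi(a):=\mathbb E\exp\Big(-\frac{2\mu(a)}{\sigma^2}\Big(\sigma\max_{0\le t\le T}|B_t|+\mu(a)T\Big)\Big).$$

By (5.12) and (5.13), the iterated upper limit in (5.11) is at most $1-\pi(a)$. Since $\mu(a)=\lambda a^{-p}\to0$, we have $\pi(a)\to1$ as $a\to\infty$. This proves (5.11). ∎

## References

[1] R. Atar and A. Budhiraja. Diffusion limits in the quarter plane and non-semimartingale reflected Brownian motion. arXiv:2403.00320 (2024).

[2] S. Banerjee, A. Budhiraja and A. L. Puha. Heavy traffic scaling limits for shortest remaining processing time queues with heavy tailed processing time distributions. *Ann. Appl. Probab.* 32 (2022). arXiv:2003.03655.

[3] P. Billingsley. *Convergence of Probability Measures*, 2nd ed. Wiley (1999).

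[4] P. Carmona and L. Coutin. Fractional Brownian motion and the Markov property. *Electron. Commun. Probab.* 3, 95–107 (1998).

[5] A. de Acosta. On the functional form of Lévy's modulus of continuity for Brownian motion. *Z. Wahrsch. Verw. Gebiete* 69, 567–579 (1985).

[6] K. Falconer. *Fractal Geometry: Mathematical Foundations and Applications*, 2nd ed. Wiley (2003).

[7] H. C. Gromoll, Ł. Kruk and A. L. Puha. Diffusion limits for shortest remaining processing time queues. *Stoch. Syst.* 1, 1–16 (2011).

[8] C. Ji and A. L. Puha. Heavy traffic scaling limits for shortest remaining processing time queues with light tailed processing time distributions. arXiv:2311.02680 (2023).

[9] S. Jin, M. Pena and A. L. Puha. The stationary behavior of reflecting coupled Brownian motions with applications to shortest remaining processing time queues. arXiv:2507.03215 (2025).

[10] V. Limic. A LIFO queue in heavy traffic. *Ann. Appl. Probab.* 11, 301–331 (2001).

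[11] C. Mueller. A unification of Strassen's law and Lévy's modulus of continuity. *Z. Wahrsch. Verw. Gebiete* 56, 163–179 (1981).

[12] A. L. Puha. Diffusion limits for shortest remaining processing time queues under nonstandard spatial scaling. *Ann. Appl. Probab.* 25 (2015). arXiv:1407.3837.

[13] L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. *Oper. Res.* 16, 687–690 (1968).

[14] W. B. Wu. Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102, 14150–14154 (2005).
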